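# Small, Fast Wall Motions and the Failure of the Shape Turnpike for the Planar Navier–Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shape design for the two-dimensional Navier–Stokes equations when the shape depends on time. The fluid adheres to a wall that moves in its normal direction, and the speed of the wall is neither bounded nor penalized. The data are smooth and of any size. We prove that motions of the wall that are arbitrarily small in any $C^r$ norm approximate, in the interior, the flow generated by any smooth Dirichlet control that vanishes near the initial time and has zero net flux through each boundary curve. This includes blowing and suction. We also prove a Runge theorem for the nonlinear equations. Together these results show that small motions of any given shape approximate every Navier–Stokes flow that is defined near a simply connected observation region and has the prescribed initial value there. The optimal tracking cost is therefore the same near every shape, and almost optimal shapes have no turnpike. For small force and target, the optimal values converge to the value of a stationary problem in which no shape appears, and this value can be strictly smaller than that of stationary shape design. We also obtain global approximate controllability, in any time, by small motions of the whole wall.

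**Key words.** Navier–Stokes equations, shape design, turnpike property, steady streaming, Runge approximation

**AMS subject classifications.** 49Q10, 35Q30, 76D55, 93B05

## 1. Introduction

Shapes for fluid devices are usually computed from a stationary model, in the expectation that they remain nearly optimal over a long period of operation. For shapes that do not change in time, this has been justified in several settings. G. Allaire, A. Münch and F. Periago [1] and E. Trélat, C. Zhang and E. Zuazua [20] treated the heat equation. J. S. H. Simon [17] considered the planar Navier–Stokes equations with a small force and estimated the gap between the dynamic and stationary optimal values. M. Hinze, C. Kahle and J. S. H. Simon [10] obtained the corresponding result for a phase-field model.

When the shape may vary in time, the expected behaviour is the *turnpike* property: good shapes should spend most of the time near a stationary optimal one (see [21, 23]). This question is raised in [20] and, for fluids, at the end of [17]. G. Lance, E. Trélat and E. Zuazua [13] proved turnpike results for linear parabolic equations in which the shape is the support of a source. We know of no such result when the shape is the region occupied by a fluid.

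In this paper we answer the question negatively for the cost used in [17], with the no-slip condition on the moving wall. We work in two dimensions, with smooth data and a simply connected observation region, and we allow the whole wall to move at any speed. We show that an arbitrarily small vibration of an arbitrary shape approximates, in the observation region, every flow that the equations and the initial datum allow there. No restriction is placed on the Reynolds number. It follows that every shape is the limit of a minimizing sequence, for every time horizon.

The proof has two parts. The first is a Runge theorem: a Navier–Stokes flow near a simply connected region can be approximated by Navier–Stokes flows in any larger disc. Such theorems are known for linear parabolic equations, by A. Enciso, M. Á. García-Ferrero and D. Peralta-Salas [6], and for the unsteady Stokes system, by M. Higaki and F. Sueur [9]. Their proofs depend on linearity. We combine J.-M. Coron's idea of flushing a domain with a fast potential flow [4] with the use of Runge's classical theorem to transport pieces of fluid, as in the work of O. Glass and T. Horsin [8]. Here the flushing is repeated many times and leaves the observed fluid undisturbed.

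The second part shows that small normal motions of an impermeable wall can replace Dirichlet controls. That oscillations generate a mean slip goes back to Rayleigh [16], G. I. Taylor [18], M. S. Longuet-Higgins [14] and E. O. Tuck [22]. K. Ilin and A. Morgulis [12] derived formal expansions for vibrating walls in a regime close to ours. We use a frame that moves with the oscillation, in the spirit of [2], and prove convergence. We then choose the waves so as to prescribe both components of the effective boundary velocity. Fluid that appears to cross the wall is in fact carried along it by the Stokes drift in a thin layer. To keep this layer stable for large fluxes, we spread the drift over many wavelengths, following the idea of E. Hopf's cut-off [11].

Section 2 states the design problems, and Section 3 collects facts about the state equations. The Runge theorem is proved in Section 4 and the wall motions are constructed in Section 5. Section 6 contains the main results, including the long-time limit and controllability. We close with some remarks in Section 7.

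## 2. Shape Design Problems

Let $\mathcal D\subset\mathbb R^2$ be bounded and open. Let $\omega$ be a smooth simply connected domain with $\overline\omega\subset\mathcal D$. The admissible shapes are

$$\mathcal O_\omega=\{\Omega:\ \Omega\text{ is a smooth connected open set},\ \overline\omega\subset\Omega,\ \overline\Omega\subset\mathcal D\}.$$

We fix a viscosity $\nu>0$, a force $f\in C_c^\infty(\mathbb R^2;\mathbb R^2)$ and a target $u_D\in H^1(\omega;\mathbb R^2)$.

A *motion* of $\Omega\in\mathcal O_\omega$ is a family $\Omega_t=X_t(\Omega)\in\mathcal O_\omega$, $0\le t\le T$, with the following properties:

- $X$ is smooth on $\overline\Omega\times[0,T]$ and each $X_t$ is an embedding;
- $X_t=\mathrm{id}$ for $t$ near $0$;
- each boundary curve encloses a constant area.

We write $\mathcal M(\Omega;r,\delta)$ for the set of motions with $\sup_t\|X_t-\mathrm{id}\|_{C^r(\overline\Omega)}\le\delta$.

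If $Vn$ is the normal velocity of $\partial\Omega_t$, the state is the solution of

$$
\begin{cases}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \nabla\cdot u=0&\text{in }\Omega_t,\\
u=Vn&\text{on }\partial\Omega_t,\\
u(0)=u_0&\text{in }\Omega.
\end{cases}\tag{1}
$$

The wall has no tangential velocity, so the state depends only on the sets $\Omega_t$. We call $u_0$ *admissible* for $\Omega$ if it is smooth on $\overline\Omega$, solenoidal, and zero on $\partial\Omega$. The stationary system is

$$-\nu\Delta v+(v\cdot\nabla)v+\nabla q=f,\quad\nabla\cdot v=0\quad\text{in }\Omega,\qquad v=0\quad\text{on }\partial\Omega.\tag{2}$$

In the design problems we take a solenoidal $u_0\in C_c^\infty(\omega;\mathbb R^2)$, which is admissible for every shape. The dynamic problem is

$$J_T^*:=\inf J_T(u),\qquad J_T(u):=\frac\nu T\int_0^T\|u(t)-u_D\|^2_{H^1(\omega)}\,dt,\tag{3}$$

where the infimum runs over the states of all motions of all shapes. The stationary problem is

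$$J_s^*:=\inf\big\{\nu\|v-u_D\|_{H^1(\omega)}^2:\ \Omega\in\mathcal O_\omega,\ v\text{ solves (2)}\big\}.\tag{4}$$

We shall prove that, for **every** $\Omega\in\mathcal O_\omega$ and all $T>0$, $r\in\mathbb N$ and $\delta>0$,

$$\inf_{\mathcal M(\Omega;r,\delta)}J_T=J_T^*.\tag{5}$$

**Remark 2.1.** Identity (5) does not come from degenerating geometry. For $r\geq2$ and small $\delta$, the competing shapes have the same topology, satisfy a uniform cone condition, and have uniformly bounded curvature.

## 3. State solutions and local flows

We write $\nabla^\perp=(-\partial_2,\partial_1)$ and $\{a,b\}=\nabla^\perp a\cdot\nabla b$, so that $\operatorname{curl}\nabla^\perp=\Delta$. The $L^2$ inner product is denoted by $(\cdot,\cdot)$.

We use the classical two-dimensional theory; see [19], and [3, 15] for moving domains. For admissible $u_0$, system (1) has a unique global strong solution. It is smooth up to the boundary for $t>0$ and continuous in $H^1$ at $t=0$.

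Let $\mathcal C(\Omega)$ be the set of $g\in C^\infty(\partial\Omega\times[0,T];\mathbb R^2)$ that vanish for $t$ near $0$ and have zero flux through each boundary curve at each time. We denote by $U^g$ the solution in the fixed domain $\Omega$ with force $f$, initial value $u_0$ and boundary value $g$. It has the same regularity.

**Definition 3.1.** A *local flow* is a solenoidal field $U\in C([0,T];C^\infty(\omega'))$, where $\omega'$ is some neighbourhood of $\overline\omega$, whose vorticity $\vartheta=\operatorname{curl}U$ satisfies

$$\partial_t\vartheta+U\cdot\nabla\vartheta=\nu\Delta\vartheta+\operatorname{curl}f.\tag{6}$$

Consider a solution of class $C([0,T];H^1)$ near $\overline\omega$ whose initial value is smooth there. The usual interior bootstrap between (6) and the div–curl system shows that it is a local flow. In particular, the state of every motion is a local flow.

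The next lemma switches boundary data on and off.

**Lemma 3.2.** Let $U$ be a smooth solution of the Navier–Stokes equations with force $f$ on $\overline\Omega\times[0,T]$. Suppose that $U$ has zero flux through each boundary curve and that $U(0)=u_0$ is admissible.

(i) There are $g\in\mathcal C(\Omega)$ for which $U^g$ is arbitrarily close to $U$ in $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$.

(ii) Let $u_1\in C_c^\infty(\Omega;\mathbb R^2)$ be solenoidal and let $\delta>0$. There is $g\in\mathcal C(\Omega)$, vanishing near $T$, such that
$$\|U^g(T)-u_1\|_{L^2}\le\|U(T)-u_1\|_{L^2}+\delta.$$

*Proof.* Suppose that a smooth solenoidal field $W$ solves the equations on a time interval with an additional force $R$. Let $U'$ be the exact solution with the initial and boundary values of $W$. The energy estimate gives

$$\|U'-W\|_{L^\infty L^2}\le \exp\big(\|\nabla W\|_{L^1L^\infty}\big)\|R\|_{L^1L^2},$$

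and a similar bound in $L^2H^1$. Let $\zeta$ be smooth and nondecreasing, zero near $0$, and equal to one on $[1,\infty)$.

For (i), take $W=u_0+\zeta(t/\eta)(U-u_0)$ and let $\eta\to0$. The force $R$ is uniformly bounded and supported in $\{t\le\eta\}$.

For (ii), take $W=u_1+\zeta((T-t)/\eta)(U-u_1)$ on $[T-\eta,T]$. Then $W(T)=u_1$, the exponential factor tends to one, and $\|R\|_{L^1L^2}\le\|U(T)-u_1\|_{L^2}+o(1)$. Now apply (i) to the resulting solution. This changes its boundary values only near $t=0$. ∎

## 4. A Runge theorem for the Navier–Stokes equations

**Theorem 4.1.** Let $U$ be a local flow. Let $u_0\in C_c^\infty(\mathbb R^2;\mathbb R^2)$ be solenoidal and equal to $U(0)$ near $\overline\omega$, and let $B_0\supset\overline\omega$ be a disc. Then there are smooth solutions $u$ of the Navier–Stokes equations with force $f$ in $B_0\times[0,T]$, with $u(0)=u_0$, that are arbitrarily close to $U$ in $L^2(0,T;H^1(\omega))$.

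We first describe the solutions that will be used. Enlarge $B_0$ so that it contains the support of $u_0$. Take a larger disc $B$ and a function $\zeta_0\in C_c^\infty(B)$ equal to one on $B_0$. Let $\mathcal K=\nabla^\perp\Delta^{-1}$ be the Biot–Savart operator of the plane. We solve

$$
\begin{gathered}
\partial_t\vartheta+u\cdot\nabla\vartheta=\nu\Delta\vartheta+\operatorname{curl}f\quad\text{in }\mathbb R^2,\\
u=\mathcal K(\zeta_0\vartheta)+b,\qquad\vartheta(0)=\operatorname{curl}u_0.
\end{gathered}\tag{7}
$$

The field $b$ is smooth, compactly supported, solenoidal, curl-free in $B$, and zero near $t=0$. At finitely many times we also allow a *reset*, which replaces $\vartheta$ outside $B$ by another bounded function.

Suppose that the initial value and all reset values are bounded by $\Lambda_0$. The maximum principle gives a global solution with

$$|\vartheta|\le\Lambda:=\Lambda_0+T\|\operatorname{curl}f\|_\infty,\qquad|\mathcal K(\zeta_0\vartheta)|\le C\Lambda.\tag{8}$$

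These bounds do not depend on $b$.

Inside $B$, the equation holds across the reset times. Since $u-b$ depends only on $\zeta_0\vartheta$, interior parabolic regularity shows that $\vartheta$ and $u$ are smooth in $B\times[0,T]$. In $B_0$ we have $\operatorname{curl}u=\vartheta$. Hence $u$ solves the Navier–Stokes equations in $B_0$, with initial value $u_0$.

We need one local estimate. Let $\rho\in C_c^\infty(\mathbb R^2)$ and $a\in C^\infty(\mathbb R^2)$. Let $\gamma$ be a smooth path such that $|b-\gamma'|\le1$ on $\gamma(t)+\operatorname{supp}\rho$. Then, between resets,

$$\frac d{dt}\int\rho(x-\gamma)^2\big(\vartheta-a(x-\gamma)\big)^2dx\le C.\tag{9}$$

The constant depends on $\rho$, on the $C^2$ norm of $a$ on $\operatorname{supp}\rho$, and on the fixed data. It does not depend on $b$ or $\gamma$. Indeed, put $e=\vartheta-a$, with $a$ and $\rho$ evaluated at $x-\gamma$. The left side of (9) is at most

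$$\int e^2\big((u-\gamma')\cdot\nabla\rho^2+\nu\Delta\rho^2\big)+2\int\rho^2e\,\big(\operatorname{curl}f-(u-\gamma')\cdot\nabla a+\nu\Delta a\big),$$

and (8) bounds every factor.

The following lemma replaces the vorticity outside a set $K$ while leaving the fluid in $K$ almost undisturbed.

**Lemma 4.2.** Let $K\subset B$ be empty, or the closure of a smooth simply connected domain. Let $a$ be smooth with $|a|\le\Lambda_0$, and let $\eta>0$. For every sufficiently small $h>0$ and every starting time $t_*$, there are a reset at $t_*$ and a field $b$, supported in time in $(t_*,t_*+h)$, such that $|b|\le\eta$ on $K$ and

$$\|\vartheta(t_*+h)-a\|^2_{L^2(B)}\le\|\vartheta(t_*)-a\|_{L^2(K)}^2+\eta.\tag{10}$$

*Proof.* Divide a square $\Sigma\supset\overline B$ into a fine grid of closed squares. Call a grid square *free* if it can be joined to the lower right corner square by a chain of grid squares that are disjoint from $K$, with consecutive squares sharing a side. Since $\Sigma\setminus K$ is connected, the free squares cover it up to a set whose measure tends to zero with the mesh.

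In each free square take a slightly smaller concentric closed square $C_l$, $l\ge1$. Put $C_0=K$. We may choose these sets, and cut-offs $0\le\rho_l\le1$ supported in $C_l$, so that $\sum_l\rho_l^2=1$ on $B$ outside a set of measure $\eta/(8\Lambda^2)$.

Number the $C_l$, $l\ge1$, in order of decreasing chain distance from the corner. Place their translates, in this order, in the grid squares that continue the bottom row to the right of $\Sigma$. Move them to their final positions one at a time, first along this row and then along a shortest chain. Before its endpoint, such a chain visits only squares at smaller distance, and these are still empty.

We obtain smooth paths $\gamma_l$ on $[t_*,t_*+h]$, constant near both ends, with $\gamma_0=0$ and $\gamma_l(t_*+h)=0$. At each time the sets $C_l+\gamma_l(t)$ are disjoint closed Jordan domains. Their union therefore has connected complement.

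Identify $\mathbb R^2$ with $\mathbb C$. For each $t$, Runge's theorem gives a complex polynomial $P$ such that

$$|\overline P-\gamma_l'(t)|<\min(1,\eta)\quad\text{on }C_l+\gamma_l(t),\qquad l\ge0.$$

These inequalities persist at nearby times and are convex in $P$. A partition of unity in $t$ yields a smooth family of such polynomials, equal to zero near both ends of the interval. The vector field $\overline P$ has a harmonic stream function. We define $b$ by cutting this stream function off outside a disc that contains $\Sigma$ and all the moving squares.

At time $t_*$, reset $\vartheta$ to $a(x-\gamma_l(t_*))$ on the translated squares, and to zero elsewhere outside $B$. Integrate (9) for each $l\geq0$ and add the results. This gives (10) with $\eta/2+Ch$ in place of $\eta$. Since $C$ does not depend on $h$, the lemma follows. ∎

*Proof of Theorem 4.1.* Choose smooth simply connected domains $\omega\Subset\omega_0\Subset\omega_1\Subset B_0$ such that $U$ is defined near $\overline{\omega_1}$ and $U(0)=u_0$ there. Put $K=\overline{\omega_0}$. By cutting off a stream function, extend $U|_{\omega_1}$ to a solenoidal field $U_*\in C([0,T];C_c^\infty(B_0))$. Let $\vartheta_*=\operatorname{curl}U_*$, and let $\Lambda_0$ bound both $\vartheta_*$ and $\operatorname{curl}u_0$. With $e=\vartheta-\vartheta_*$ we have

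$$u-U_*=\mathcal K(\zeta_0e)+b.\tag{11}$$

Divide $[0,T]$ by the points $t_i=i\tau$. Set $E_i=\|e(t_i)\|^2_{L^2(K)}$, so that $E_0=0$. At each $t_i<T$, apply Lemma 4.2 with $a=\vartheta_*(t_i)$ and $\eta=\tau^2$. If $h\le\tau^2$ is small enough, the continuity of $\vartheta_*$ in time gives

$$\|e(t_i+h)\|_{L^2(B)}^2\le E_i+2\tau^2.\tag{12}$$

On $[t_i+h,t_{i+1}]$ we take $b=0$. Apply (9) with $\gamma=0$, $a=\vartheta_*(t_i+h)$, and a fixed cut-off $\rho$ supported in $B$ and close to its indicator function. Let $\tau\to0$, and then let $\rho$ tend to the indicator. By (8), (12) and the uniform continuity of $\vartheta_*$,

$$\|e(t)\|^2_{L^2(B)}\le E_i+o(1),\qquad t_i+h\le t\le t_{i+1},\tag{13}$$

uniformly in $i$ as $\tau\to0$.

In $\omega_1$, equations (6), (7) and (11) give, on the same time interval,

$$\partial_te+u\cdot\nabla e-\nu\Delta e=-\mathcal K(\zeta_0e)\cdot\nabla\vartheta_*.$$

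Fix $\rho\in C_c^\infty(\omega_1)$ with $0\le\rho\le1$ and $\rho=1$ on $K$. Multiplying by $\rho^2e$, we find $\frac d{dt}\int\rho^2e^2\le C\|e\|_{L^2(B)}^2$. Hence

$$E_{i+1}\le E_i+2\tau^2+C\tau\big(E_i+o(1)\big).$$

The discrete Gronwall inequality shows that $\max_iE_i\to0$.

By (13), $e\to0$ in $L^2(B)$ uniformly outside the intervals $[t_i,t_i+h]$. These intervals have total length at most $T\tau$, and $e$ is bounded on them. Thus $e\to0$ in $L^2(B\times(0,T))$. Cauchy's estimates give $\|b\|_{C^1(\overline\omega)}\le C\tau^2$. Since $\mathcal K$ maps $L^2(B)$ boundedly into $H^1(\omega)$, the theorem follows from (11). ∎

## 5. Realization of boundary controls by moving shapes

**Theorem 5.1.** Let $\Omega\in\mathcal O_\omega$, let $u_0$ be admissible, and let $g\in\mathcal C(\Omega)$ and $r\in\mathbb N$. There is a sequence of motions of $\Omega$ with $\sup_t\|X_t-\mathrm{id}\|_{C^r}\to0$ whose states satisfy

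$$u\to U^g\quad\text{in }L^\infty(0,T;L^2(\Omega'))\cap L^2(0,T;H^1(\Omega'))\quad\text{for every }\Omega'\Subset\Omega.$$

If $g$ vanishes near $T$, the motions can be chosen so that $X_t=\mathrm{id}$ near $T$ and $u(T)\to U^g(T)$ in $L^2(\Omega)$.

We again identify $\mathbb R^2$ with $\mathbb C$. Let $s$ be arclength on $\partial\Omega$, with $\Omega$ on the left. In this section $\tau$ is the unit tangent, $n=i\tau$ is the inner normal, and $\partial_s\tau=\kappa n$. The signed distance to $\partial\Omega$, positive inside, is $d$. On a boundary curve $\Gamma$ put $\varpi=2\pi/|\Gamma|$.

The waves are supplied by the next lemma. Here $k$ is a large integer, and $O(k^{-\infty})$ denotes a function that decays faster than every power of $k$, together with all its derivatives.

**Lemma 5.2.** Let $b\in C^\infty(\partial\Omega\times[0,T])$ and $j\in\mathbb N$, and put $k_j=2^jk\varpi$. There is a smooth function $F(x,t)$, holomorphic in $x$ on $\Omega^k=\{d>-1/k\}$, with the following properties.

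- Each derivative of $F$ is bounded by a power of $k$.
- $F$ vanishes at every time at which $b$ vanishes identically.
- $F=O(k^{-\infty})$ on compact subsets of $\Omega$.
- On $\partial\Omega$, $F=be^{ik_js}/(ik_j)+O(k^{-\infty})$.
- In $\Omega$, with $c,C>0$ depending only on $\Omega$,

$$|F'|+\frac{|F''|}{2^jk}\le C\big(\sup|b|+o(1)\big)e^{-c2^jkd}+O(k^{-\infty}).\tag{14}$$

*Proof.* By Borel's lemma, $e^{i\varpi s}$ and $b/\varpi$ have smooth extensions $E$ and $\tilde b$ whose $\bar\partial$-derivatives vanish to infinite order on $\partial\Omega$. We have $|E|=1-\varpi d+O(d^2)$. Cut $\tilde b$ off in a collar in which $|E|\le e^{-2cd}$ for $d\ge0$, and put

$$F_0=\frac{\tilde b\,E^{2^jk}}{i2^jk}.$$

This function has all the stated properties except holomorphy. On $\{d>-2/k\}$ we have $\bar\partial F_0=O(k^{-\infty})$. Multiply this error by a cut-off supported in $\{d>-2/k\}$ and equal to one on $\Omega^k$. Subtract the Cauchy transform of the product from $F_0$. The correction is $O(k^{-\infty})$. ∎

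*Proof of Theorem 5.1.* Write $U^g=\nabla^\perp\Psi^g$. Choose $t_0>0$ such that $g=0$ on $[0,2t_0]$. The wall will be at rest up to time $t_0$. We work on $[t_0,T]$, where $\Psi^g$ is smooth.

There are three parameters. An integer $N$ is fixed first, in Step 6. We then set $\varepsilon=k^{-P}$, with $P$ large and fixed, and let $k\to\infty$. The fast time is $\theta=t/\varepsilon^2$, and $\langle\cdot\rangle$ is the mean over $\theta\in\mathbb R/2\pi\mathbb Z$.

We write $O_*(\varepsilon^a)$ for a function bounded by $Ck^C\varepsilon^a$ together with the finitely many derivatives that we use. In this notation $t$ and $\theta$ are independent variables, and $C$ does not depend on $k$ or $\varepsilon$. The exponent $P$ is chosen so that $\varepsilon^{1/3}k^C\to0$ for each of the finitely many exponents $C$ that occur.

**Step 1. Choice of the waves.** A smooth real function $\varphi$ on $\partial\Omega\times[0,T]$ is a difference of smooth squares:

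$$\varphi=\tfrac14(\zeta+\varphi)^2-\tfrac14(\zeta-\varphi)^2,$$

where $\zeta(t)=1$ on the time support of $\varphi$. Whenever we use this, we take $\zeta=0$ near $[0,t_0]$, and also near $T$ if $g$ vanishes there.

Let $Q$ be the boundary value of $\Psi^g$ minus its mean on each boundary curve. Write $-Q=b_+^2-b_-^2$. We choose amplitudes $b_j$ and signs $\sigma_j$ for $1\le j\le4N+2$.

Divide the first $4N$ indices into $2N$ consecutive pairs $(j,j+1)$. For $N$ of the pairs take

$$(\sigma_j,b_j)=\Big(1,\frac{2b_+}{\sqrt N}\Big),\qquad(\sigma_{j+1},b_{j+1})=\Big(-1,\frac{\sqrt2\,b_+}{\sqrt N}\Big).$$

For the other $N$ pairs, use $b_-$ and the opposite signs. Since $k_{j+1}=2k_j$,

$$\frac12\sum_{j\le4N}\sigma_jb_j^2=-Q,\qquad\sum_{j\le4N}\sigma_jk_jb_j^2=0.\tag{15}$$

For the last two indices take $\sigma_j=\pm1$ and $b_j=c_\pm/\sqrt{k_j}$, where

$$\frac34(c_+^2-c_-^2)=\sum_{j\le4N}\Big(\frac38\partial_s(b_j^2)+\sigma_j\kappa b_j^2\Big)-\partial_d\Psi^g.\tag{16}$$

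Let $F_j$ be given by Lemma 5.2. For the last two indices, we apply the lemma to $c_\pm/\sqrt\varpi$ and multiply by $(2^jk)^{-1/2}$. Put $A_j=\partial_sF_j=\tau F_j'$ on $\partial\Omega$, and define

$$
\begin{aligned}
\overline S&=\frac12\sum_j\sigma_j|F_j'|^2,\\
\mathfrak s&=\sum_j\Big(\frac38\partial_s|A_j|^2-\frac34\sigma_j\operatorname{Im}(\overline{A_j}\,\partial_sA_j)+\sigma_j\kappa|A_j|^2\Big).
\end{aligned}\tag{17}
$$

We have $A_j=(b_j-i\partial_sb_j/k_j)e^{ik_js}+O(k^{-\infty})$. Therefore, with all derivatives,

$$|A_j|^2=b_j^2+O(1/k),\qquad \operatorname{Im}(\overline{A_j}\,\partial_sA_j)=k_jb_j^2+O(1/k).$$

By (15) and (16), $\overline S=-Q+O(1/k)$ and $\mathfrak s=\partial_d\Psi^g+O(1/k)$ on $\partial\Omega$. Lifting these two errors, we obtain $\overline\Psi=\Psi^g+O(1/k)$ in $C^\infty(\overline\Omega\times[t_0,T])$ such that

$$\overline\Psi+\overline S\ \text{ is locally constant on }\partial\Omega,\qquad\partial_d\overline\Psi=\mathfrak s\ \text{ on }\partial\Omega.\tag{18}$$

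**Step 2. The motion.** Let $m_j=\sigma_j4^j$. Define $\mu_j$ by $\nu\mu_j^2=-im_j$ and $\operatorname{Re}\mu_j>0$. Extend $\tau$ smoothly to the plane, and set in $\Omega^k$

$$
\begin{gathered}
K=\sum_jK_j,\qquad K_j=|m_j|^{-1/2}\operatorname{Re}\big(F_je^{-im_j\theta}\big),\\
\beta_j=\frac{\sigma_j|m_j|^{1/2}}{\mu_j}\,\tau F_j',\qquad B^\flat=\sum_j\operatorname{Re}\big(\beta_je^{-im_j\theta}\big).
\end{gathered}
$$

The Cauchy–Riemann equations give

$$\nabla\partial_\theta K_j=m_j\nabla^\perp K_j,\qquad\{K_j,\partial_\theta K_j\}=\sigma_j|F_j'|^2.\tag{19}$$

The numbers $|m_j|$ are distinct, so products of different waves have zero mean. In particular, $\frac12\langle\{K,\partial_\theta K\}\rangle=\overline S$. We can therefore define a periodic function $L$ of zero mean by

$$\partial_\theta L=\tfrac12\{K,\partial_\theta K\}-\overline S+B^\flat.$$

For frozen $(t,\theta)$, let $Z_\rho$ be the flow of $\nabla^\perp(\varepsilon K+\varepsilon^2L)$. We take $X_t=Z_1$, evaluated at $\theta=t/\varepsilon^2$. This map preserves area, and $X_t-\mathrm{id}=O_*(\varepsilon)$. Hence the trajectories starting in $\overline\Omega$ stay in $\Omega^k$, and $X_t\to\mathrm{id}$ in $C^r$.

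By variation of constants, the Eulerian velocity of $X_t$ is $\nabla^\perp h$, where

$$h\circ X=\int_0^1\Big[(\varepsilon^{-2}\partial_\theta+\partial_t)(\varepsilon K+\varepsilon^2L)\Big]\circ Z_\rho\,d\rho.$$

Since $h$ is single-valued, each boundary curve encloses a constant area. Thus $X$ defines a motion for large $k$.

Put $H=\varepsilon^{-1}\partial_\theta K$. From $a\circ Z_\rho=a+\rho\varepsilon\{K,a\}+O_*(\varepsilon^2)$ we obtain

$$S:=(H-h)\circ X=S_0+\varepsilon S_1+O_*(\varepsilon^2),\qquad S_0=\overline S-B^\flat.\tag{20}$$

We also put

$$G=DX^{-1}DX^{-\top}=I+\varepsilon G_1+\varepsilon^2G_2+O_*(\varepsilon^3),\qquad\Delta_G=\operatorname{div}(G\nabla\,\cdot\,).$$

The coefficients $S_1$, $G_1$ and $G_2$ are $O_*(1)$. On $\partial\Omega$,

$$n\cdot G_1n=2\alpha,\qquad\alpha:=-D^2K(\tau,n).$$

**Step 3. The equations in the fixed domain.** Write the state as $u=\nabla^\perp\Psi$ and set $\chi=(\Psi-H)\circ X$. The condition $u=Vn$ says that, on $\partial\Omega_t$, the function $\Psi-h$ is locally constant and the normal derivative of $\Psi$ vanishes. Equivalently, on $\partial\Omega$,

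$$\chi+S\ \text{ is locally constant},\qquad n\cdot G\nabla(\chi+H\circ X)=0.\tag{21}$$

We use the following spaces, taken modulo constants:

$$
\begin{aligned}
\mathcal H&=\{\varphi\in H^1(\Omega):\varphi\text{ is locally constant on }\partial\Omega\},&|\varphi|_{\mathcal H}&=\|\nabla\varphi\|_{L^2},\\
\mathcal V&=\{\varphi\in H^2(\Omega):\nabla\varphi=0\text{ on }\partial\Omega\},&\|\varphi\|&=\|\Delta\varphi\|_{L^2}.
\end{aligned}
$$

For $\varphi\in\mathcal V$, let $\tilde\varphi=\varphi\circ X^{-1}$, so that $\partial_t\tilde\varphi=-\{h,\tilde\varphi\}$. Testing (1) with $\nabla^\perp\tilde\varphi$ gives

$$\frac d{dt}\int_{\Omega_t}\nabla\Psi\cdot\nabla\tilde\varphi+\int_{\Omega_t}\Delta\Psi\,\big(\nu\Delta\tilde\varphi+\{\Psi-h,\tilde\varphi\}\big)=\int_{\Omega_t}f\cdot\nabla^\perp\tilde\varphi.$$

The function $H$ is harmonic and has a single-valued conjugate. Hence $\nabla^\perp H$ is a gradient and $\int_{\Omega_t}\nabla H\cdot\nabla\tilde\varphi=0$. Changing variables, we find $\mathcal R(\chi)=0$, where

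$$
\begin{aligned}
\mathcal R(\chi)[\varphi]:={}&\frac d{dt}(G\nabla\chi,\nabla\varphi)+\nu(\Delta_G\chi,\Delta_G\varphi)\\
&+(\Delta_G\chi,\{\chi+S,\varphi\})-\big(DX^\top (f\circ X),\nabla^\perp\varphi\big).
\end{aligned}\tag{22}
$$

**Step 4. The boundary layer.** Since $n\cdot G\nabla(H\circ X)=(DX^{-\top}n)\cdot(\nabla H)\circ X$, we have

$$n\cdot G\nabla(H\circ X)=\varepsilon^{-1}a_0+a_1+O_*(\varepsilon),$$

with

$$
\begin{aligned}
a_0&=\sum_j\sigma_j|m_j|^{1/2}\operatorname{Re}\big(A_je^{-im_j\theta}\big),\\
a_1&=D^2(\partial_\theta K)(n,\nabla^\perp K)-D^2K(\tau,\nabla\partial_\theta K).
\end{aligned}
$$

By (19), the interaction of each wave with itself cancels in $a_1$. Thus $\langle a_1\rangle=0$.

Let $Y=d/\varepsilon$. On functions of $(s,Y)$,

$$\varepsilon^2\Delta_G=\partial_Y^2+\varepsilon D+\cdots,\qquad D=2\alpha\partial_Y^2-\kappa\partial_Y.$$

The omitted operator has coefficients $O_*(\varepsilon^2)$, up to polynomial growth in $Y$. Write $[a,b]=\partial_sa\,\partial_Yb-\partial_Ya\,\partial_sb$.

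With $\beta_j$ evaluated on the boundary, define

$$B_0=\sum_j\operatorname{Re}\big(\beta_je^{-im_j\theta-\mu_jY}\big),\qquad\psi=B_0-B_0|_{Y=0}.$$

Then

$$\partial_\theta B_0=\nu\partial_Y^2B_0,\qquad\partial_YB_0|_{Y=0}=-a_0,\qquad B_0|_{Y=0}=B^\flat.\tag{23}$$

We claim that there is a periodic profile $B_1=O_*(1)e^{-cY}$ satisfying

$$(\partial_\theta-\nu\partial_Y^2)\partial_Y^2B_1+\partial_\theta(DB_0)-2\nu D\partial_Y^2B_0+[\psi,\partial_Y^2\psi]=0,\tag{24}$$

$$\partial_YB_1|_{Y=0}=2\alpha a_0-a_1-\partial_d\overline\Psi.\tag{25}$$

The data are trigonometric polynomials in $\theta$. The source in (24) is a finite sum of decaying exponentials in $Y$, with exponents independent of $k$. Each Fourier mode of (24) therefore has a decaying solution. For a nonzero mode, the homogeneous equation also has a decaying exponential solution, which we use to meet (25).

For the zero mode the decaying solution is unique, so (25) has to be checked. Put $w=\partial_Y\langle B_1+4\alpha B_0\rangle$. Since $[\psi,\partial_Y^2\psi]=\partial_Y[\psi,\partial_Y\psi]$, the mean of (24) gives $\nu\partial_Y^2w=\langle[\psi,\partial_Y\psi]\rangle$. Hence

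$$\partial_Y\langle B_1\rangle|_{Y=0}=4\langle\alpha a_0\rangle+\mathcal I,\qquad \mathcal I:=\frac1\nu\int_0^\infty Y\langle\psi_s\psi_{YY}-\psi_Y\psi_{sY}\rangle\,dY.$$

The mean of (25) is thus equivalent to

$$\partial_d\overline\Psi=-2\langle\alpha a_0\rangle-\mathcal I.\tag{26}$$

We compute the contribution of one wave, dropping the index $j$. We have $D^2F(\tau,n)=i\tau^2F''=i(\partial_sA-i\kappa A)$, and so

$$\langle\alpha a_0\rangle=\frac\sigma2\big(\operatorname{Im}(\overline A\,\partial_sA)-\kappa|A|^2\big).$$

Next, $\overline\beta\,\partial_s\beta=\nu\overline A\,\partial_sA$, $(2\operatorname{Re}\mu)^2=2|\mu|^2$ and $\overline\mu^2=i\sigma|\mu|^2$. It follows that

$$
\begin{aligned}
\int_0^\infty Y\langle\psi_s\psi_{YY}\rangle\,dY&=\frac12\operatorname{Re}\Big[\overline\beta\,\partial_s\beta\;\overline\mu^2\Big(\frac1{2|\mu|^2}-\frac1{\overline\mu^2}\Big)\Big]
=\frac\nu2\operatorname{Re}\Big[\overline A\,\partial_sA\Big(\frac{i\sigma}2-1\Big)\Big],\\
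\int_0^\infty Y\langle\psi_Y\psi_{sY}\rangle\,dY&=\frac\nu4\operatorname{Re}(\overline A\,\partial_sA).
\end{aligned}
$$

The wave therefore contributes $-\frac\sigma4\operatorname{Im}(\overline A\,\partial_sA)-\frac38\partial_s|A|^2$ to $\mathcal I$. Summing over the waves, we see that the right side of (26) is the function $\mathfrak s$ of (17). So (26) holds by (18), and the claim is proved.

**Step 5. An approximate solution.** Let $\partial_\theta^{-1}$ denote the primitive of zero mean. Define $\chi_1$ and $\chi_2$ by the elliptic problems

$$
\begin{aligned}
(\nabla\chi_1+G_1\nabla\overline\Psi,\nabla\varphi)&=0,\\
(\nabla\chi_2+G_1\nabla\chi_1+G_2\nabla\overline\Psi,\nabla\varphi)&=(\Delta\overline\Psi,\{\partial_\theta^{-1}B^\flat,\varphi\})
\end{aligned}
\qquad\text{for all }\varphi\in\mathcal H.
$$

We require $\chi_1+B_1|_{Y=0}+S_1$ and $\chi_2$ to be locally constant on $\partial\Omega$, and we normalize both solutions to have zero spatial mean. Both are $O_*(1)$.

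Put $\chi^o=\overline\Psi+\varepsilon\chi_1+\varepsilon^2\chi_2$, and expand (22) using $d/dt=\varepsilon^{-2}\partial_\theta+\partial_t$. The two elliptic problems remove the term of order $\varepsilon^{-1}$ and the oscillating terms of order one. Up to an error $O_*(\varepsilon)\|\varphi\|$, we are left with

$$
\begin{aligned}
\mathcal R(\chi^o)[\varphi]={}&(\nabla\partial_t\overline\Psi,\nabla\varphi)+\big(\Delta\overline\Psi,\nu\Delta\varphi+\{\overline\Psi,\varphi\}\big)-(f,\nabla^\perp\varphi)\\
&+(\Delta\overline\Psi,\{\overline S,\varphi\}).
\end{aligned}
$$

The first line is $O(1/k)\|\varphi\|$, because $U^g$ solves the Navier–Stokes equations. By Hardy's inequality $\|\nabla\varphi/d\|_{L^2}\le C_H\|\varphi\|$, the second line is at most $C\|d\nabla\overline S\|_{L^2}\|\varphi\|$. Estimate (14) shows that $\|d\nabla\overline S\|_{L^2}\to0$. Thus $\mathcal R(\chi^o)\to0$ in $\mathcal V^*$, uniformly in time.

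Now let $\zeta$ be a fixed cut-off, equal to one near $0$ and supported in a short interval. Set

$$\chi^a=\chi^o+\chi^b,\qquad\chi^b=\zeta(d)\,(B_0+\varepsilon B_1+\varepsilon^2B_2)\big|_{Y=d/\varepsilon}.$$

If $B_2=0$, then (18), (20), (23) and (25) show that $\chi^a$ satisfies the first condition in (21) up to $O_*(\varepsilon^2)$, and the second up to $O_*(\varepsilon)$. We take $B_2=(q_0+q_1Y)e^{-Y}$, with $q_0,q_1=O_*(1)$ chosen successively so that both conditions hold exactly.

In the collar of a boundary curve $\Gamma$, integration by parts shows that $\mathcal R(\chi^a)[\varphi]-\mathcal R(\chi^o)[\varphi]$ receives the contribution $-(\mathcal N,\varphi-\varphi|_\Gamma)$, where

$$\mathcal N=\frac d{dt}\Delta_G\chi^b-\nu\Delta_G^2\chi^b+\{\chi^a+S,\Delta_G\chi^b\}+\{\chi^b,\Delta_G\chi^o\}.$$

In the variables $(s,Y)$, the function $\chi^a+S$ equals $\psi+O_*(\varepsilon)(1+Y)$ up to a spatial constant. The term of order $\varepsilon^{-4}$ in $\mathcal N$ therefore vanishes by (23). The term of order $\varepsilon^{-3}$ vanishes by (24). Hence $|\mathcal N|\le Ck^C\varepsilon^{-2}e^{-cd/\varepsilon}$, and

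$$\|d^2\mathcal N\|_{L^2}\le Ck^C\varepsilon^{1/2}.$$

In the collar we have the second-order Hardy inequality $\|(\varphi-\varphi|_\Gamma)/d^2\|_{L^2}\le C\|\varphi\|$. We conclude that

$$\sup_t\|\mathcal R(\chi^a)\|_{\mathcal V^*}\to0.\tag{27}$$

We also need the pointwise bounds

$$|\nabla(\chi^a+S)|\le C+\frac{C_0N^{-1/2}+o(1)}d,\qquad|\Delta_G\chi^a|\le\frac{Ck^C}{d^2},\tag{28}$$

where $C_0$ is independent of $N$ and $k$. The second bound is immediate from the form of $\chi^a$.

For the first, note that $\sup|b_j|\le CN^{-1/2}+o(1)$. On the boundary, $|\beta_j|=\sqrt\nu\,|A_j|$, and $|\mu_j|=2^j/\sqrt\nu$. By (14),

$$d|\nabla S_0|+Y|\partial_YB_0|\le CN^{-1/2}\sum_j\big(2^jkd\,e^{-c2^jkd}+2^jYe^{-c2^jY}\big)+o(1).$$

The sum is bounded independently of $N$, since $\sup_{x>0}\sum_{j\ge1}2^jx\,e^{-c2^jx}<\infty$. The gradient of $\overline\Psi$ is bounded. All other terms contribute $O_*(\varepsilon)$ to $d|\nabla(\chi^a+S)|$. This proves (28).

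**Step 6. Stability.** Fix $N$ so that $C_HC_0N^{-1/2}\le\nu/4$. Both $\chi$ and $\chi^a$ satisfy (21), so $y=\chi-\chi^a$ belongs to $\mathcal V$. It vanishes at $t_0$ and satisfies

$$
\begin{aligned}
\frac d{dt}(G\nabla y,\nabla\varphi)={}&-\nu(\Delta_Gy,\Delta_G\varphi)-(\Delta_Gy,\{\chi^a+S,\varphi\})\\
&-\big(\Delta_G(\chi^a+y),\{y,\varphi\}\big)-\mathcal R(\chi^a)[\varphi]
\end{aligned}\tag{29}
$$

for every fixed $\varphi\in\mathcal V$. The usual energy estimate fails here, because $dG/dt$ is of order $\varepsilon^{-1}$. We remove this term by modifying the energy.

Define the self-adjoint operator $\mathcal G(t)$ on $\mathcal H$ by $(\mathcal G\varphi,\varphi')_{\mathcal H}=(G\nabla\varphi,\nabla\varphi')$, and let $M=\mathcal G^{-1}$. By elliptic regularity, $\mathcal G-I$ and $M-I$ have norm $O_*(\varepsilon)$ both on $\mathcal H$ and on $\mathcal H\cap H^2$. The time derivative $\dot M$ has norm $O_*(\varepsilon^{-1})$ on $\mathcal H$.

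Consider the Stokes operator, that is, the operator on $\mathcal H$ associated with the form $\|\cdot\|^2$ on $\mathcal V$. Put $\ell=\varepsilon^{4/3}$, and let $\Pi$ be its spectral projection onto $[0,\ell^{-2}]$. For $\varphi\in\mathcal V$ we have $|(I-\Pi)\varphi|_{\mathcal H}\le\ell\|\varphi\|$. For $\varphi\in\mathcal H\cap H^2$ we have

$$|(I-\Pi)\varphi|_{\mathcal H}\le C\ell^{1/2}\|\varphi\|_{H^2},\qquad\|\Pi\varphi\|\le C\ell^{-1/2}\|\varphi\|_{H^2}.\tag{30}$$

To prove (30), put $\varphi_\ell=\varphi-\zeta(d/\ell)(\varphi-\varphi|_\Gamma)\in\mathcal V$, where $\Gamma$ is the nearest boundary curve. The trace inequality gives

$$|\varphi-\varphi_\ell|_{\mathcal H}+\ell\|\varphi_\ell\|\le C\ell^{1/2}\|\varphi\|_{H^2}.$$

Both estimates follow by writing $\varphi=\varphi_\ell+(\varphi-\varphi_\ell)$.

Set

$$z=\mathcal Gy,\qquad y_1=\Pi(M-I)\Pi z,\qquad\mathcal E=(Mz,z)_{\mathcal H}-((M-I)\Pi z,\Pi z)_{\mathcal H}.$$

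Then $\mathcal E=(1+o(1))|y|_{\mathcal H}^2$, and

$$\dot{\mathcal E}=2(\dot z,y-y_1)_{\mathcal H}+\big(\dot M(I-\Pi)z,\,z+\Pi z\big)_{\mathcal H}.\tag{31}$$

Writing $z=y+(\mathcal G-I)y$ and using (30), we get $\|\Pi z\|\le2\|y\|$ and

$$
\begin{gathered}
|(I-\Pi)z|_{\mathcal H}\le Ck^C\varepsilon^{4/3}\|y\|,\\
\|y_1\|\le Ck^C\varepsilon^{1/3}\|y\|,\qquad|y_1|_{\mathcal H}\le Ck^C\varepsilon|y|_{\mathcal H}.
\end{gathered}\tag{32}
$$

The last term of (31) is therefore $o(1)\|y\|^2$.

The quantity $(\dot z,\varphi)_{\mathcal H}$ is the right side of (29). For $\varphi=y$ the third term vanishes, since $\{y,y\}=0$. By (27), (28) and the choice of $N$,

$$(\dot z,y)_{\mathcal H}\le-\Big(\frac{3\nu}4-o(1)\Big)\|y\|^2+C|y|_{\mathcal H}\|y\|+o(1)\|y\|.$$

For $\varphi=y_1$, we use (27), (28), (32) and Hardy's inequality, together with Ladyzhenskaya's inequality for the term $(\Delta_Gy,\{y,y_1\})$. This gives

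$$|(\dot z,y_1)_{\mathcal H}|\le o(1)\big(1+|y|_{\mathcal H}\big)\|y\|^2+o(1)\|y\|.$$

As long as $|y|_{\mathcal H}\le1$, we obtain

$$\dot{\mathcal E}+\nu\|y\|^2\le C\mathcal E+o(1),$$

with $C$ independent of $k$. Gronwall's inequality and a continuity argument show that $y\to0$ in $L^\infty(t_0,T;\mathcal H)\cap L^2(t_0,T;\mathcal V)$.

On a compact subset of $\Omega$ we have $H=\varepsilon^{-1}O(k^{-\infty})\to0$, because $\varepsilon^{-1}$ is a fixed power of $k$. There we also have $\chi^a\to\Psi^g$ and $X_t\to\mathrm{id}$ in $C^2$, uniformly in $t$. Since $u=\nabla^\perp(H+\chi\circ X^{-1})$, the interior convergence follows.

If $g$ vanishes near $T$, then so do all the waves. Near $T$ we then have $X_t=\mathrm{id}$ and $u-U^g=\nabla^\perp y$, which proves the last assertion. ∎

**Remark 5.3.** The field $\nabla^\perp\overline S$ is the Stokes drift of the waves, and the first term of $\mathfrak s$ is Rayleigh's streaming law. The two identities in (15) say that the drift carries the required flux, while the slips of order $k$ cancel.

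## 6. Proof of identity (5) and long-time behaviour

We can now prove the main result.

**Theorem 6.1.** Let $\Omega\in\mathcal O_\omega$, let $u_0$ be admissible, and let $T>0$. Let $U$ be any local flow with $U(0)=u_0$ near $\overline\omega$. For all $r\in\mathbb N$ and $\delta>0$, there is a motion in $\mathcal M(\Omega;r,\delta)$ whose state satisfies

$$\|u-U\|_{L^2(0,T;H^1(\omega))}<\delta.$$

In particular, if $u_0\in C_c^\infty(\omega;\mathbb R^2)$, then (5) holds, and $J_T^*$ is the infimum of $J_T$ over all local flows with initial value $u_0$.

*Proof.* Since $u_0$ vanishes on $\partial\Omega$, it has a single-valued stream function. It therefore extends to a solenoidal field in $C_c^\infty(\mathbb R^2;\mathbb R^2)$.

By Theorem 4.1, $U$ is approximated on $\omega$ by a smooth solution in a disc containing $\overline\Omega$, with initial value $u_0$. This solution has zero flux through each boundary curve of $\Omega$. By Lemma 3.2(i), it is approximated by some $U^g$ with $g\in\mathcal C(\Omega)$. By Theorem 5.1, $U^g$ is approximated on $\omega$ by states of motions in $\mathcal M(\Omega;r,\delta)$. This proves the first assertion.

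The functional $J_T$ is continuous on $L^2(0,T;H^1(\omega))$, and every state is a local flow. Hence

$$\inf_{\mathcal M(\Omega;r,\delta)}J_T\le\inf_{\text{local flows}}J_T\le J_T^*\le\inf_{\mathcal M(\Omega;r,\delta)}J_T.\qquad∎$$

We do not assume that the infimum in (3) is attained, so we formulate the turnpike property for almost optimal motions, as in [23]. Call $\mathcal S\subset\mathcal O_\omega$ a *shape turnpike* if every family of motions $(\Omega^T_t)$ with cost $J_T^*+o(1/T)$ satisfies

$$\frac1T\int_0^T\operatorname{dist}(\Omega_t^T,\mathcal S)\,dt\to0\qquad\text{as }T\to\infty.$$

The distance between two shapes is the Hausdorff distance between their boundaries.

**Corollary 6.2.** For all data as in Section 2, every shape turnpike is dense in $\mathcal O_\omega$.

*Proof.* Fix $\Omega\in\mathcal O_\omega$. By (5), for each $T$ there is a motion in $\mathcal M(\Omega;2,1/T)$ with cost at most $J_T^*+e^{-T}$. Applying the definition to these motions gives $\operatorname{dist}(\Omega,\mathcal S)=0$. ∎

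**Remark 6.3.** Prescribing the initial shape does not restore the turnpike, because almost optimal motions can stay near that shape for all time. Nor does a geometric penalty couple the shape to the flow. Let $\mathcal P$ be bounded below and continuous under $C^r$ deformations, as the perimeter and the bending energy are. If $T^{-1}\int_0^T\mathcal P(\Omega_t)\,dt$ is added to the cost, then (5) shows that the optimal value is exactly $J_T^*+\inf\mathcal P$.

We now identify the stationary problem that replaces (4). Put

$$J_{\rm loc}:=\inf\nu\|v-u_D\|^2_{H^1(\omega)},$$

where $v$ runs over the smooth stationary solutions with force $f$ defined near $\overline\omega$. No boundary condition is imposed.

**Theorem 6.4.** (i) For all data as in Section 2,
$$\limsup_{T\to\infty}J_T^*\le J_{\rm loc}\le J_s^*.$$

(ii) There is $c_0=c_0(\omega)>0$ with the following property. If

$$\|u_D\|_{H^1(\omega)}+\nu^{-1}\|f\|_{L^2(\omega)}\le c_0\nu,$$

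then $J_T^*\to J_{\rm loc}$. Moreover, let $u_T$ be states with $J_T(u_T)-J_T^*\to0$, and let $\overline u_T$ be their time averages. Then

$$\frac1T\int_0^T\|u_T-\overline u_T\|^2_{H^1(\omega)}\,dt\to0.$$

*Proof.* (i) Solutions of (2) are smooth near $\overline\omega$, so $J_{\rm loc}\le J_s^*$.

For the other inequality we use the global controllability theorem of Coron and Fursikov [5]; see also [7]. On a flat two-dimensional torus, take a smooth solution of the Navier–Stokes equations with a smooth force, a smooth solenoidal initial datum, and a nonempty open set. The theorem provides an additional $L^2$ force, supported in that set, which steers the datum exactly onto the given solution at time $1$.

Let $v$ be a competitor for $J_{\rm loc}$. By cutting off its stream function, extend it to a large torus. There it is a stationary solution for a smooth force whose curl equals $\operatorname{curl}f$ near $\overline\omega$. Steer $u_0$ to $v$ with a control supported away from $\overline\omega$, and continue by $v$ for $t\ge1$. The result is a local flow. Theorem 6.1 then gives

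$$J_T^*\le\nu\|v-u_D\|^2_{H^1(\omega)}+\frac{C_v}T.$$

(ii) Comparison with a no-slip stationary solution in a slightly enlarged $\omega$ gives $J_{\rm loc}\le Cc_0^2\nu^3$.

Fix $\eta\in(0,1)$ and $\varrho\in C_c^\infty(0,1)$ with $0\le\varrho\le1+\eta$ and $\int\varrho=1$. Extend $u_D$ to an $H^1$ field on the plane. For each $T$, choose a parallel neighbourhood $\omega'$ of $\overline\omega$ in which $u_T$ is defined. Take it so thin that replacing $\omega$ by $\omega'$ changes the cost of $u_T$ and the norm of $u_D$ by $o(1)$. The Sobolev constants of these neighbourhoods are uniform.

Let $W$ be the average of $u_T$ for the probability measure $\varrho(t/T)\,dt/T$. Let $\sigma^2$ be the average of $\|u_T-W\|^2_{H^1(\omega')}$ for the same measure, and put $a=\|W-u_D\|_{H^1(\omega')}$. Then

$$\nu(a^2+\sigma^2)\le(1+\eta)J_T^*+o(1).\tag{33}$$

By (i), the numbers $a$, $\sigma$ and $\|W\|_{H^1(\omega')}$ are at most $Cc_0\nu$ for large $T$.

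Average the equations against solenoidal fields in $H_0^1(\omega')$. The time derivative contributes $O(1/T)$, and the Reynolds stress contributes at most $C\sigma^2$. Thus $W$ solves the stationary equations up to a functional of norm $C\sigma^2+o(1)$.

For small $c_0$, every solenoidal $w\in H^1_0(\omega')$ satisfies $|((w\cdot\nabla)W,w)|\le\frac\nu2\|\nabla w\|^2_{L^2}$. The standard Galerkin argument then gives such a $w$ for which $W+w$ is an exact stationary solution and

$$\|w\|_{H^1}\le C\sigma^2/\nu+o(1).$$

The field $W+w$ is smooth near $\overline\omega$. After decreasing $c_0$, we obtain

$$J_{\rm loc}\le\nu\big(a+C\sigma^2/\nu\big)^2+o(1)\le\nu\big(a^2+\tfrac12\sigma^2\big)+o(1).\tag{34}$$

Combining (33) and (34) and letting $\eta\to0$ gives $\liminf J_T^*\ge J_{\rm loc}$. Hence $J_T^*\to J_{\rm loc}$.

The same two inequalities now give $\nu a^2\ge(1-\eta)J_{\rm loc}-o(1)$. Since $\|\varrho-1\|_{L^2(0,1)}^2\le\eta$, we also have $\|W-\overline u_T\|_{H^1(\omega)}\le C\nu\sqrt\eta$. Letting $\eta\to0$ once more, we find

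$$\liminf_{T\to\infty}\nu\|\overline u_T-u_D\|^2_{H^1(\omega)}\ge J_{\rm loc}.$$

The last assertion follows from the identity

$$J_T(u_T)=\nu\|\overline u_T-u_D\|^2_{H^1(\omega)}+\frac\nu T\int_0^T\|u_T-\overline u_T\|_{H^1(\omega)}^2\,dt.\qquad∎$$

**Remark 6.5.** The inequality $J_{\rm loc}\le J_s^*$ can be strict, even for arbitrarily small data. Every solution of (2) satisfies $\|v\|_{H^1}\le C_{\mathcal D}\|f\|_{L^2}/\nu$. Take $f=0$ near $\overline\omega$, and a constant target whose $H^1(\omega)$ norm exceeds this bound. Then $J_T^*\to J_{\rm loc}=0$, whereas $J_s^*>0$. The convergence $J_T^*\to J_s^*$ obtained in [17] for fixed shapes therefore does not extend to moving shapes.

The same constructions give a controllability result.

**Corollary 6.6.** Let $\Omega\in\mathcal O_\omega$ and let $u_0$ be admissible. Let $u_1\in L^2(\Omega;\mathbb R^2)$ be solenoidal and tangent to $\partial\Omega$. For all $T>0$, $r\in\mathbb N$ and $\delta>0$, there is a motion in $\mathcal M(\Omega;r,\delta)$, with $\Omega_t=\Omega$ for $t$ near $T$, such that

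$$\|u(T)-u_1\|_{L^2(\Omega)}<\delta.$$

*Proof.* By density, we may assume that $u_1\in C_c^\infty(\Omega;\mathbb R^2)$. Extend $u_0$ as in the proof of Theorem 6.1, and solve (7) with $B_0\supset\overline\Omega$. Apply Lemma 4.2 once, on $[T-h,T]$, with $K=\emptyset$ and $a=\operatorname{curl}u_1$.

Since $u_1=\mathcal K(\zeta_0a)$, this gives a smooth solution on $\overline\Omega\times[0,T]$ whose final value is as close to $u_1$ as we wish. Now apply Lemma 3.2(ii) and the last assertion of Theorem 5.1. ∎

## 7. Conclusion

For smooth planar flows observed in a simply connected region, freely moving no-slip walls make the optimal tracking cost independent of the shape. Every shape is almost optimal after an arbitrarily small vibration. For small data the observed velocity still becomes stationary on average, but the limiting cost is that of the best local stationary flow. This can be lower than the cost of every stationary shape.

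Our motions have small amplitude and large speed, and they involve the whole wall. The results do not cover problems in which the speed of the wall is bounded or penalized, or in which part of the wall is fixed. They also do not cover the condition $u=0$ on a moving boundary. In the setting of this paper, Remark 6.3 shows that a shape turnpike determined by the flow would require some control on the motion of the wall, and not only on its geometry. The three-dimensional case remains open, since Section 4 relies on the maximum principle for the vorticity.
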